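# Conditional lower bounds on the number of parallelizable iterations in linear and semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We describe a reduction that turns $T$ steps of any computation on $w$ bits into a linear program with $n=O(w^CT^{3+\delta})$ variables, or into a semidefinite program of order $n=O(w^CT^{2+\delta})$. Here $\delta>0$ is arbitrary and $C$ depends only on $\delta$. The instances have small integer data and a known point on the central path. Dividing the duality gap by $n^2$ reveals the result of the computation.

We deduce worst-case limits for every algorithm whose iterations can be performed in polylogarithmic time by polynomially many processors. Assume that computations with small memory cannot all be sped up polynomially in parallel. Then no such algorithm reduces the gap by a factor $\varepsilon$ in $O(n^\gamma\ln(1/\varepsilon))$ iterations with $\gamma<1/3$ for linear programming, or with $\gamma<1/2$ for semidefinite programming. Under this assumption, the exponent $1/4$ is unattainable in the linear case, and the classical exponent $1/2$ is optimal in the semidefinite case.

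## 1. Introduction

This paper concerns the number of iterations needed to solve approximately the linear programming problem

$$\text{(P)}\qquad \min\ c^Tx,\qquad Ax=b,\qquad x\ge 0,$$

with $n$ variables and dual slacks $s=c-A^Ty\ge0$. We write $e$ for the vector of ones. We also treat the *semidefinite case*, in which $x$ and $s$ are positive semidefinite matrices of order $n$, inner products are traces, and $e$ is the identity.

Gonzaga and Todd [14] solve (P) by reducing the Tanabe–Todd–Ye potential function

$$\phi_\rho(x,s):=\rho\ln x^Ts-\sum_j\ln x_js_j,\qquad \rho=n+\nu\sqrt n, \tag{1}$$

with $\nu>0$ constant. (In the semidefinite case the sum becomes $\ln\det xs$.) They guarantee a constant decrease per iteration. From a central pair, the duality gap $x^Ts$ is then multiplied by $\varepsilon$ within $O(\sqrt n\ln(1/\varepsilon))$ iterations. They also argue heuristically that a decrease of $\Omega(n^{1/4})$ is usual, which would lower the exponent to $1/4$.

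We ask whether any choice of barrier, scaling, direction and step size could guarantee such a decrease. The only property of an iteration that we use is that, like the solution of a linear system, it can be carried out quickly in parallel.

Call an instance *centered* if $c=e$, $b=Ae$, and $A$ has independent rows and integer entries of absolute value at most $n^2$. Then $(x,s)=(e,e)$ lies on the central path and has gap $n$. To *solve* the instance will mean to find a rational feasible $x$ whose value is within $1/n$ of optimal. Thus $\varepsilon=n^{-2}$ suffices.

A *program* of length $T$ and width $w$ is a sequence of $T$ Boolean assignments to $w$ bits of memory. Parallel algorithms have polynomially many processors; precise definitions are in section 2. Our hypothesis is the following.

> **(S)** There is no $\beta>0$ for which a parallel algorithm evaluates all programs of length $T$ and width at most $T^\beta$ in time $O(T^{1-\beta})$.

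If (S) were false, all sufficiently long chains of hash evaluations or modular squarings could be sped up by a power of their length. This would contradict the assumptions behind time-lock puzzles [21] and verifiable delay functions [5]. Some hypothesis is unavoidable, since one parallel iteration solves (P) if NC = P.

For methods that solve all centered instances by parallel iterations, we prove the following.

- Polylogarithmically many iterations do not suffice, unless NC = P.
- Under (S), $O(n^\gamma)$ iterations do not suffice in the linear case for any $\gamma<1/3$.
- Under (S), $O(n^\gamma)$ iterations do not suffice in the semidefinite case for any $\gamma<1/2$. This matches the upper bound of Nesterov and Nemirovskii [20].

These are worst-case statements about bounds in terms of $\ln(1/\varepsilon)$. They do not address average behavior, or bounds in which $\ln(1/\varepsilon)$ is replaced by the total input length $L$. The reduction behind them needs no hypothesis.

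Earlier iteration lower bounds are unconditional, but they restrict the directions used or the region visited. Examples are those of Todd and Ye [24], Bertsimas and Luo [4], Deza, Nematollahi and Terlaky [10], and Allamigeon et al. [1,2]. Oracle bounds for parallel convex optimization, such as [7], do not apply when the algorithm can read $A$.

Dobkin, Lipton and Reiss [11] showed that linear programming is P-hard, and Serna [22] extended this to approximating the optimal value. In such gate-by-gate encodings, an error in the constraints can double at every gate. Thus $T$ steps may call for $\Omega(T)$ bits of accuracy, and nothing follows about the number of iterations per bit. The idea of deriving polynomial limits on parallel time from reductions of controlled size appears in Condon [9].

Closest to our construction are the proof systems of Fortnow and Lund [12], Goldwasser, Kalai and Rothblum [13], and Kalai, Raz and Rothblum [17]. They control errors by encoding the state of a computation with polynomials, and we borrow this idea. Kalai, Raz and Regev [16] obtain linear programs of quasi-polynomial size from such proofs. To bound the exponent $\gamma$, we need the size to be a polynomial of very small degree.

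Our analysis rests on a function that equals one at the correct state and is at most $1/(2T)$ at every other state. It has only about $T^2$ Fourier coefficients, and the upper bound has a short proof that a linear program can follow. With this function, errors grow by a factor $1+O(1/T)$ per step.

Section 2 fixes the model and the form of these short proofs. Section 3 constructs the function, and section 4 gives the reduction. Section 5 derives the iteration bounds, and section 6 contains concluding remarks.

## 2. Preliminaries

### 2.1 Programs and parallel iterations

A program of width $w$ acts on states $z\in\mathbb F_2^w$. An *instruction* replaces one bit of the state by a Boolean function of two bits. A program of length $T$ consists of a state $z^0$ and instructions $f_1,\dots,f_T$. We put $z^\tau=f_\tau(z^{\tau-1})$, and the *result* is the first bit of the final state $z^T$. Finding the result is P-complete [18].

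A *parallel algorithm* is a uniform family of Boolean circuits of polynomial size and bounded fan-in. Its *time* is the depth.

A method uses $K(n)$ *parallel iterations* if:

- it stores polynomially many bits;
- it updates them at most $K(n)$ times; and
- its initialization, each update and its output are computed by parallel algorithms in time $(\log n)^{O(1)}$.

Products, inverses and ranks of rational matrices can be computed in such time [6]. An iteration may therefore solve polynomially many independent linear systems and compare polynomially many trial steps. No neighborhood of the central path is imposed.

Throughout, $\log$ denotes the logarithm to base 2.

### 2.2 Certificates

We consider real functions on $\mathbb F_2^w$. When a bit $z_i$ multiplies such a function, it is read as the real number 0 or 1.

**Definition 2.1.** A *view* is a subspace $V$ of linear forms on $\mathbb F_2^w$. Its *cells* are the $|V|$ maximal sets on which all forms in $V$ are constant. A *system* $\mathcal V$ is a nonempty list of views, and its *size* is $\sum_{V\in\mathcal V}|V|$. The system *certifies* a function if that function is a nonnegative combination of indicators of cells of its views.

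The following rules are immediate.

**(R1)** Every system certifies the nonnegative constants. The concatenation of two systems certifies nonnegative combinations of the functions they certify. Sizes add.

**(R2)** If $\mathcal V$ certifies $g$ and $\mathcal V'$ certifies $g'$, then $\mathcal V+\mathcal V':=\{V+V'\}$ certifies $gg'$. Its size is at most the product of the two sizes. In particular, it certifies $g$ and $g'$.

**(R3)** If $\mathcal V$ certifies $g$ and $\Lambda$ is linear, then composing every form with $\Lambda$ gives a system, of no larger size, that certifies $g(\Lambda z+u)$ for every $u$.

**(R4)** Consider a decision tree of depth $d$ that queries linear forms. The inputs reaching a given leaf, if there are any, form a cell of a view of dimension at most $d$. Hence a system of size at most $4^d$ certifies all nonnegative functions that are constant on each leaf.

Every function is a unique combination of the characters $\chi_\xi(z)=(-1)^{\xi(z)}$, where $\xi$ ranges over the linear forms. Its *spectrum* is the set of $\xi$ with nonzero coefficient. Translation preserves the spectrum. A function is constant on the cells of $V$ exactly when its spectrum lies in $V$.

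## 3. A test for zero

We want to test whether $z=0$ using a random seed, and to certify that few seeds give the wrong answer. We first shorten $z$ while keeping track of one of its nonzero bits.

**Definition 3.1.** A *folding* from width $v$ to width $v'$, with *seed length* $\ell$ and *loss* $\delta$, consists of the following.

(i) Linear maps $C_\sigma:\mathbb F_2^v\to\mathbb F_2^{v'}$, for $\sigma\in\{0,1\}^\ell$.

(ii) For each $i\le v$ and each $\sigma$, a decision tree of depth at most $\ell$, called the *search*. Each leaf is labeled by an index $i'$ or by "fail". If $z_i=1$ and the search returns $i'$, then $(C_\sigma z)_{i'}=1$. We write $\omega_{i\sigma}(z)$ for the indicator of failure.

(iii) A system that certifies, for every $i$, the function

$$z_i\Big(2^{\delta\ell}-\sum_\sigma\omega_{i\sigma}(z)\Big). \tag{2}$$

The *size* of the folding is the size of this system.

If foldings are simply composed, their seed lengths add while the probability of failure does not improve. We avoid this waste by allowing a failed step to be tried again.

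**Proposition 3.1.** *For $d=1,\dots,p$, let a folding from width $v_{d-1}$ to width $v_d$ be given, with loss $\delta$, seed length $\ell_d\ge1/\delta$ and size at most $Y$. Let $\ell\ge(2/\delta)\sum_d\ell_d$ be an integer. Let $R$ be the number of tuples of positive integers $(n_1,\dots,n_p)$ with $\sum_dn_d\ell_d\le\ell$. Then there is a folding from width $v_0$ to width $Rv_p$ with seed length $\ell$, loss $3\delta$ and size at most $v_02^{O(\ell)}Y$.*

**Proof.** Given a tuple, read from the start of $\sigma$ first $n_1$ blocks of length $\ell_1$, then $n_2$ blocks of length $\ell_2$, and so on. Compose the $p$ given maps, using for the $d$th map the last block of the $d$th group. Let $C_\sigma z$ be the concatenation of the results over all $R$ tuples.

The search for $(i,\sigma)$ runs the search of the first folding on successive blocks of $\sigma$ until it succeeds. This yields an image of $z$ and the position of a nonzero bit in that image. It continues in the same way with the second folding, and so on. It fails if too few seed bits remain for the next attempt.

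If all $p$ stages succeed, the numbers of attempts form one of the tuples. The search then returns the position it has found within the corresponding part of $C_\sigma z$. An attempt makes no more queries than it uses seed bits, so the depth is at most $\ell$.

To certify (2), define numbers $B(d,r)$ as follows. Put $B(p+1,r)=0$. For $d\le p$, put $B(d,r)=2^r$ if $r<\ell_d$, and otherwise

$$B(d,r)=2^{\delta\ell_d}B(d,r-\ell_d)+2^{\ell_d}B(d+1,r-\ell_d). \tag{3}$$

Then

$$B(d,r)\le2^{2\delta r}\prod_{j\ge d}2^{\ell_j+1}.$$

This is clear for $r<\ell_d$. Otherwise, by induction and since $\delta\ell_d\ge1$, each term in (3) is at most half of the bound. Hence $B(1,\ell)\le2^{3\delta\ell}$.

Fix $i$. A *history* $H$ records the seed blocks and the answers in some number of completed attempts. There are $2^{O(\ell)}$ histories, and they form a tree. Let $I_H$ be the indicator of those $z$ with $z_i=1$ that give the recorded answers. It is zero or the indicator of a cell of a view of dimension at most $\ell+1$.

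A history determines:

- the current stage $d$ and the number $r$ of unused seed bits;
- the composition $\Lambda$ of the maps that have succeeded;
- an index $i'$ such that $(\Lambda z)_{i'}=1$ whenever $I_H(z)=1$.

Put $\Psi_H=B(d,r)I_H$. At the root, $\Psi_H=B(1,\ell)z_i$. A successful terminal history has $\Psi_H=0$, and a failing one accounts for $2^r$ seeds. The terminal histories therefore sum to $z_i\sum_\sigma\omega_{i\sigma}$.

It follows that $z_i(B(1,\ell)-\sum_\sigma\omega_{i\sigma})$ is the sum, over nonterminal $H$, of $\Psi_H$ minus the functions $\Psi$ of its children. Let $\Omega(z)$ be the number of seeds for which the search of the $d$th folding, started at $i'$, fails on $\Lambda z$. By (3), the term for $H$ equals

$$B(d,r-\ell_d)\,I_H\,(2^{\delta\ell_d}-\Omega)+B(d+1,r-\ell_d)\,I_H\,\Omega .$$

Since $I_H=I_H\cdot(\Lambda z)_{i'}$, the first part is certified by (2) for the $d$th folding, together with (R2) and (R3). The second part is a nonnegative combination of the indicators of the children of $H$.

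Finally, we add a nonnegative multiple of $z_i$ and concatenate the systems over all $i$ and $H$. ∎

**Proposition 3.2.** *Fix a positive integer $M$, and let $\lambda=\lceil\log w\rceil$. For all large $w$ there is a folding from width $w$ to width $O(\lambda)$, with loss $27/M$ and size $w^{O(1)}$. Its seed length $\ell$ is a multiple of $M$, and $M\lambda\le\ell=O(\lambda)$. The constants depend only on $M$.*

**Proof.** Put $\delta=1/M$ and $m=M\lceil\log\lambda\rceil$. We use three nested levels of proposition 3.1.

*Elementary foldings.* Arrange $v$ bits in columns of $\lambda$ bits, padding with zeros. Regard each column as a polynomial of degree less than $\lambda$ with coefficients 0 and 1. Let $C_\sigma$ evaluate every column at $\sigma\in\mathbb F_{2^m}$.

The search reads the $m$ bits of the value of the column containing $i$. It returns a nonzero bit if there is one. If $z_i=1$, then fewer than $\lambda\le2^{\delta m}$ seeds fail. So (2) is a nonnegative function of one column. The folding has loss $\delta$ and size at most $v2^\lambda$.

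The new width is $m\lceil v/\lambda\rceil$. This equals $m$ if $v\le\lambda$. If $v>\lambda$ and $w$ is large, it is at most $v/\sqrt\lambda$.

*Passes.* Starting from width $v$, some $D\le2+2\log v/\log\lambda$ elementary foldings reach width $m$. Combine them by proposition 3.1 with seed length $2MDm$. A tuple is determined by a subset of the $2MD$ blocks, so $R\le2^{2MD}$.

We call the result a *pass*. It has loss $3\delta$, and its seed length is at least $m$ and is $O(\log v+\log\lambda)$. Its final width is at most

$$m\,2^{4M}\,v^{4M/\log\lambda}. \tag{4}$$

*Three stages.* If $v>\lambda$ and $w$ is large, then (4) is at most $\sqrt v$. Hence at most $\log\lambda$ passes lead from width $w$ to width at most $\lambda$. Their seed lengths are bounded by a geometric series with sum $O(\lambda)$.

Let $\ell^*$ be a sufficiently large constant integer multiple of $\lambda$. We apply proposition 3.1 three times, each time with seed length $\ell^*$.

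1. Combine the passes just described. Here $R\le(\ell^*)^{\log\lambda}$, so the width goes from $w$ to $2^{O(\log^2\lambda)}$.
2. From this width take one pass, which by (4) ends at width $\lambda^{O(1)}$. Apply the proposition with $p=1$. Since $R\le\ell^*$, the width is still $\lambda^{O(1)}$.
3. From this width take one pass, which by (4) ends at width $O(m)$. Apply the proposition with $p=1$. Since $R\le\ell^*/m$, the width is $O(\lambda)$.

Each stage has loss $9\delta$. Combine the three stages, with seed length $\ell=6M\ell^*$. Now $R\le2^{6M}$, so the final width is $O(\lambda)$ and the loss is $27\delta$.

All widths are at most $w$, and all seed lengths are $O(\lambda)$. Each of the three levels therefore multiplies the size by $w^{O(1)}$. ∎

The output of this folding may still be many times longer than its seed. The next step reduces it to the length of the seed, without any further seed bits. The underlying test, evaluating a polynomial at a random point, is standard; compare [3].

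**Proposition 3.3.** *Fix $0<\delta<1$. For all large $w$ there are an integer $q$ with $2\le q\le w^{O(1)}$, a function $a:\mathbb F_2^w\to[0,1]$ with $a(0)=1$, and systems $\mathcal A$ and $\mathcal V$ such that:*

*(i) $\mathcal A$ has size at most $q^2$ and certifies $a$ and $1-a$;*

*(ii) $\mathcal V$ has size $w^{O(1)}$ and certifies $z_i(q^{\delta-1}-a(z))$ for every $i$.*

*The constants depend only on $\delta$.*

**Proof.** Take the folding of proposition 3.2 with $M\ge29/\delta$. Let $v=O(\lambda)$ be its final width. Put $q=2^\ell$ and $N=q^{27/M}$, and let $\Gamma$ be the field with $q^{1/M}$ elements.

There are fewer than $q$ strings $\pi$ over $\Gamma$ of length less than $M$. Give them distinct seeds $\sigma(\pi)$. Regard $y_\pi=C_{\sigma(\pi)}z$ as a polynomial over $\Gamma$ of degree less than $v$, with coefficients 0 and 1. Let $h_\pi(z)$ be its number of roots in $\Gamma$. Then $h_\pi\le v$ unless $y_\pi=0$, and always $h_\pi\le|\Gamma|$.

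Define $g_\emptyset=1$. For $\alpha\in\Gamma$, let $g_{\pi\alpha}$ be $g_\pi$ times the indicator that $y_\pi(\alpha)=0$. Put

$$a=\frac1q\sum_{|\pi|=M}g_\pi .$$

Each of these $q$ functions $g_\pi$ is the indicator that $\ell$ linear forms vanish. This gives $a(0)=1$, $0\le a\le1$, and (i).

Since $\sum_\alpha g_{\pi\alpha}=g_\pi h_\pi$, we have the telescoping identity

$$v^M-qa=\sum_{|\pi|<M}v^{M-1-|\pi|}\,g_\pi\,(v-h_\pi).$$

Consequently

$$
\begin{aligned}
z_i\big(v^M(1+|\Gamma|N)-qa\big)={}&\sum_{|\pi|<M}v^{M-1-|\pi|}\,z_i\big[g_\pi(v-h_\pi)+|\Gamma|\,\omega_{i\sigma(\pi)}\big]\\
&+|\Gamma|v^M z_i\Big(N-\sum_\sigma\omega_{i\sigma}\Big)+\sum_\sigma k_\sigma z_i\omega_{i\sigma},
\end{aligned} \tag{5}
$$

where the constants $k_\sigma$ are nonnegative because the seeds $\sigma(\pi)$ are distinct.

When $z_i=1$, each bracket is nonnegative. Indeed, either the search succeeds, so that $y_\pi\ne0$, or it fails and contributes $|\Gamma|$.

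The term for $\pi$ is determined by $z_i$, one search, and the vectors $y_{\pi'}$ for the prefixes $\pi'$ of $\pi$, including $\pi$ itself. These take at most $1+\ell+Mv=O(\lambda)$ queries. By (R4), a system of size $w^{O(1)}$ certifies the term. The same holds for each $z_i\omega_{i\sigma}$, and the remaining term is a multiple of (2).

Thus one system of size $w^{O(1)}$ certifies (5) for all $i$. Since $q^{1/M}\ge2^\lambda$, for large $w$ we have

$$v^M(1+|\Gamma|N)\le2v^Mq^{28/M}\le q^{\delta}.$$

Adding a nonnegative multiple of $z_i$ and dividing by $q$ gives (ii). ∎

## 4. The reduction

We treat both cases together, with $j=1$ in the linear case and $j=2$ in the semidefinite case. Let a program of length $T$ and width $w$ be given. By adding unused bits, we may assume that $w$ exceeds any required constant.

Apply proposition 3.3 with a parameter $\delta'$, and put $\eta=q^{\delta'-1}$. Let $t$ be the least positive integer such that

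$$\kappa:=\eta^{jt}\le\frac1{2T}.$$

Minimality gives $q^{2t}\le q^2(2T)^{2/(j(1-\delta'))}$. Our measure of error is

$$F:=1-a^{jt}.$$

It takes values in $[0,1]$, and $F(0)=0$.

Let $\mathcal J$ list the views spanned by three coordinates, and write $k\mathcal A$ for the sum of $k$ copies of $\mathcal A$. Define

$$\mathcal B=\mathcal J+\mathcal V+2\mathcal A,\qquad\mathcal W=\mathcal B+t\mathcal A,\qquad S=\bigcup_{W\in\mathcal W}W .$$

By (R2),

$$|S|\le\operatorname{size}\mathcal W\le w^{O(1)}\,T^{2/(j(1-\delta'))}. \tag{6}$$

We relax the notion of a probability distribution on states, in the manner of Sherali and Adams [23] and Lasserre [19].

**Definition 4.1.** A linear functional $E$ with $E1=1$ is *admissible* under the following conditions.

- For $j=1$: it is defined on the functions with spectrum in $S$, and $Eg\ge0$ whenever $\mathcal W$ certifies $g$.
- For $j=2$: it is defined on the functions with spectrum in $S+S$, and $Eg^2\ge0$ whenever $g$ has spectrum in $S$.

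Evaluation at a state is admissible. So is the average $U$ over all states.

The saving for $j=2$ comes from using $a^{2t}$ while paying only for the spectrum of $a^t$. The same squaring occurs in quantum fingerprinting [8].

**Proposition 4.1.** *Let $E$ be admissible, $f$ an instruction and $z^*$ a state. Then, with $E$ acting on functions of $z$,*

$$(1-\kappa)\,E\big[F(f(z)+f(z^*))\big]\le E\big[F(z+z^*)\big], \tag{7}$$

$$(1-\kappa)\,E\big[(z+z^*)_1\big]\le E\big[F(z+z^*)\big]. \tag{8}$$

**Proof.** Call a function *evident* if $\mathcal W$ certifies it (for $j=1$), or if it is a sum of squares of functions with spectrum in $S$ (for $j=2$). Then $E$ is nonnegative on evident functions. They form a convex cone that is closed under translation, so we may work with $u=z+z^*$.

Suppose that $\mathcal B$ certifies $g$, that $\tilde a$ is a translate of $a$, and that $0\le k\le t$. We claim that $g\,\tilde a^{jk}$ is evident. For $j=1$ this follows from (R2) and (R3). For $j=2$ it suffices to treat the indicator $g$ of a cell. Then $g\tilde a^{2k}=(g\tilde a^k)^2$, and $g\tilde a^k$ has spectrum in $S$ because $\mathcal W$ certifies it.

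Let $J$ be a set of three coordinates. For $\zeta\in\mathbb F_2^J$, let $I_\zeta$ be the indicator that $u_J=\zeta$. The system $\mathcal A$ certifies $1-a$, $1+a$ and $\eta+a$. Hence $\mathcal B$ certifies $I_\zeta(1-a^j)$.

If $\zeta\ne0$, then $I_\zeta=I_\zeta u_i$ for some $i\in J$. By proposition 3.3(ii), $\mathcal B$ then also certifies $I_\zeta(\eta^j-a^j)$. Now use the identity

$$r^t-a^{jt}=(r-a^j)\sum_{k=0}^{t-1}r^{t-1-k}a^{jk}$$

with $r=1$ and with $r=\eta^j$. By the claim, the functions

$$I_\zeta F,\qquad I_\zeta\,\tilde a^{jt},\qquad\text{and, for }\zeta\ne0,\quad I_\zeta(\kappa-a^{jt}) \tag{9}$$

are evident.

For (7), let $J$ contain the coordinates that $f$ reads and writes. The vector $f(z)+z$ depends only on $z_J$. So when $u_J=\zeta$ we have $f(z)+f(z^*)=u+d_\zeta$, where $d_\zeta$ is a constant vector and $d_0=0$. Therefore

$$F(u)-(1-\kappa)F(f(z)+f(z^*))=\kappa I_0F(u)+\sum_{\zeta\ne0}I_\zeta\Big[\big(\kappa-a(u)^{jt}\big)+(1-\kappa)\,a(u+d_\zeta)^{jt}\Big].$$

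This is evident by (9).

For (8), let $J$ contain the first coordinate. Then

$$F(u)-(1-\kappa)u_1=(1-u_1)F(u)+u_1\big(\kappa-a(u)^{jt}\big)$$

is a sum of functions from (9). ∎

**Theorem 4.1.** *For every $\delta>0$ there are a constant $C$ and a parallel algorithm, running in polylogarithmic time, with the following property. Given a program of length $T$ and width $w$, it produces*

- *a centered linear instance with $n=O(w^CT^{3+\delta})$, and*
- *a centered semidefinite instance with $n=O(w^CT^{2+\delta})$.*

*With each instance it produces a linear function whose sign, at any feasible point within $1/n$ of optimal, gives the result of the program.*

**Proof.** Choose $\delta'$ so that $2/(1-\delta')\le2+\delta$. Let $Q$ be the union of the views of $(jt)\mathcal A$. It contains the spectrum of $F$.

*The constraints.* The unknowns are admissible functionals $E_0,\dots,E_T$ and a number $\theta\ge0$. For every $g=\chi_\xi$ with $\xi\in Q$, we require

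$$
\begin{aligned}
E_0g&=g(z^0)+\theta\,\big(Ug-g(z^0)\big),\\
E_\tau g&=E_{\tau-1}(g\circ f_\tau)+\theta\,\big(Ug-U(g\circ f_\tau)\big),\qquad1\le\tau\le T.
\end{aligned} \tag{10}
$$

The function $\chi_\xi\circ f_\tau$ is $\chi_\xi$ times a $\pm1$-valued function of three bits. Hence it lies in the domain of the functionals. It has at most eight nonzero Fourier coefficients, each a multiple of $1/4$ in $[-1,1]$.

*Standard form.* For $j=1$, take one nonnegative variable for each $\tau$, each $W\in\mathcal W$ and each cell of $W$. It represents $|W|$ times the value of $E_\tau$ on the indicator of that cell. Require the variables belonging to each pair $(\tau,W)$ to sum to $|W|$.

For $\xi\in W$, the number $E_\tau\chi_\xi$ is a signed sum of these variables divided by $|W|$. Require the expressions obtained from different views containing $\xi$ to agree. These conditions describe exactly the admissible functionals.

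For $j=2$, take a block-diagonal positive semidefinite matrix. Its blocks are $(E_\tau\chi_{\xi+\xi'})_{\xi,\xi'\in S}$ for $\tau=0,\dots,T$, together with the scalar $\theta$. In each of the former blocks, require a unit diagonal, and require entries with the same $\xi+\xi'$ to agree. Require the entries outside the blocks to vanish. Again these conditions describe exactly the admissible functionals.

Counting $\theta$, we have $n=(T+1)\operatorname{size}\mathcal W+1$ or $n=(T+1)|S|+1$. So (6) gives the stated sizes. In both cases $n>8(T+1)$.

The choice $E_\tau=U$, $\theta=1$ satisfies (10), and in both cases it is the point $x=e$. Clearing denominators gives integer coefficients of absolute value at most $72n\le n^2$. We delete each row that depends on earlier rows, and take $c=e$. The instance is then centered.

On the feasible set the objective equals $n-1+\theta$. Taking $\theta=0$ and letting $E_\tau$ be evaluation at $z^\tau$ also satisfies (10). The optimal value is therefore $n-1$.

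*Reading the result.* Consider a feasible point within $1/n$ of optimal, so that $\theta\le1/n$. Put $F_\tau(z)=F(z+z^\tau)$ and $\epsilon_\tau=E_\tau F_\tau$.

By linearity, (10) holds for $g=F_\tau$. Since $0\le F_\tau\le1$ and $F_0(z^0)=0$, equations (10) and (7) give

$$\epsilon_0\le\theta,\qquad\epsilon_\tau\le\frac{\epsilon_{\tau-1}}{1-\kappa}+\theta .$$

We have $(1-\kappa)^T\ge1-\kappa T\ge1/2$, so $\epsilon_T\le2(T+1)\theta$. By (8),

$$E_T\big[(z+z^T)_1\big]\le4(T+1)/n<1/2 .$$

Hence $E_T[(-1)^{z_1}]$ is positive if the result is 0, and negative if it is 1.

*Parallel time.* Each view in section 3 is indexed by $O(\log w)$ bits and spanned by $O(\log w)$ forms. These forms are obtained from the index by polylogarithmically many products of binary matrices of order at most $w$. The finite fields have $w^{O(1)}$ elements, and can be found by exhaustive parallel search.

A view of $\mathcal W$ or of $(jt)\mathcal A$ is spanned by $O(\log wT)$ forms, so its elements and cells can be listed in parallel. Each equation in (10) involves only $z^0$ or a single instruction. Dependent rows are found by simultaneous rank computations. ∎

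## 5. Number of iterations

**Theorem 5.1.** *Suppose that a method solves all centered instances of the indicated type in $K(n)$ parallel iterations.*

*(a) In the linear case, if $K(n)=(\log n)^{O(1)}$, then NC = P.*

*(b) In the linear case, if $K(n)=O(n^\gamma)$ with $\gamma<1/3$, then (S) is false.*

*(c) In the semidefinite case, if $K(n)=O(n^\gamma)$ with $\gamma<1/2$, then (S) is false.*

**Proof.** Run the method on the instance of theorem 4.1 and read off the sign. This evaluates the program with polynomially many processors, in time $K(n)(\log wT)^{O(1)}$. Since evaluation is P-complete, (a) follows.

For (b), we may assume $\gamma>0$. Choose $\delta>0$ with $(3+\delta)\gamma<1$, and let $C$ be the corresponding constant. Then choose $\beta>0$ so small that

$$(3+\delta+C\beta)\gamma<1-\beta .$$

If $w\le T^\beta$, then $n=O(T^{3+\delta+C\beta})$, and the time is $O(T^{1-\beta})$. Part (c) is the same with 2 in place of 3. ∎

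We can now return to the potential function.

**Corollary 5.1.** *Assume (S). Consider a method that starts at $(e,e)$ and generates strictly feasible rational pairs by parallel iterations. Suppose that, on every centered instance, it decreases (1) by $\Omega(n^\mu)$ per iteration as long as $x^Ts>1/n$. Then $\mu\le1/6$ in the linear case, and $\mu\le0$ in the semidefinite case.*

**Proof.** The inequality between the arithmetic and geometric means gives

$$\phi_\rho(x,s)\ge(\rho-n)\ln x^Ts+n\ln n,$$

with equality at $(e,e)$. A total decrease of $2\nu\sqrt n\ln n$ therefore forces $x^Ts\le1/n$. So the method solves the instance in $O(1+n^{1/2-\mu}\ln n)$ iterations, and theorem 5.1 applies. ∎

In particular, under (S), no such method can guarantee the decrease $\Omega(n^{1/4})$ discussed in [14].

**Remarks**

a) The exponent in theorem 5.1(c) is attained in our model. Let $(x,s)$ be the central pair with $xs=e/\alpha$, where $\alpha\ge1$. Orthogonality of $x-e$ and $s-e$ gives $\operatorname{tr}x+\operatorname{tr}s=n+n/\alpha$. Hence the eigenvalues of $x$ lie between $1/(2n\alpha)$ and $2n$.

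The short-step barrier method [20] moves from $\alpha=1$ to $\alpha=2n^2$ in $O(\sqrt n\ln n)$ Newton steps, each consisting of rational linear algebra. Express $x-e$ in an integer basis of the null space of $A$, and round the coordinates to polynomially many bits after each step. This preserves feasibility exactly. By the eigenvalue bounds, it also preserves proximity to the path.

b) Exact feasibility of the output is not essential. Suppose that $x\ge0$ lies within Euclidean distance $d=n^{-2}$ of the set $\{Ax=b\}$, and that its value is at most $n-1+1/(2n)$. Let $x'$ be its projection on that set. Then $(x'+de)/(1+d)$ is feasible and solves the instance of theorem 4.1. This repair takes one parallel iteration.

## 6. Concluding remarks

Under (S), the best iteration exponent for semidefinite programming is $1/2$. For linear programming we have only placed it between $1/3$ and $1/2$.

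A better test function would not close this gap. By Parseval's identity and the Cauchy–Schwarz inequality, a function equal to 1 at the origin and bounded by $\kappa$ in absolute value elsewhere has at least $1/(\kappa^2+2^{-w})$ nonzero Fourier coefficients. With $\kappa$ of order $1/T$ and $w\ge2\log T$, about $T^2$ variables per step are therefore needed in our construction.

Our results leave room for special classes of problems, such as the quadratic programs with M-matrices treated by Vladu [25]. They also leave room for methods whose iterations are long sequential computations. Jiang, Kyng and Zöcklein [15] use only logarithmically many long steps, and recenter after each by coordinate descent. Under (S), theorem 4.1 shows that such recentering cannot in general be done in parallel time $O(n^\gamma)$ with $\gamma<1/3$.
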